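# Can Adaptive Methods Learn Curvature? The Exact Price of Anisotropic Miscalibration under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGrad builds its metric from noisy gradients, so the metric may describe the noise and miss the curvature. We determine how much of this *anisotropic miscalibration* any stochastic first-order method can remove. Suppose coordinate $i$ has curvature bound $L_i$ and noise of size $\sigma_i$ in $p$-th moment, where $p\in(1,2]$. Put $q=p/(p-1)$ and $K_r=\big(\sum_i(L_i\sigma_i^r)^{1/(r+1)}\big)^{r+1}$. For every profile $(L,\sigma)$, initial gap $\Delta$ and small $\varepsilon$, the dimension-free complexity of reaching $\|\nabla f\|_1\le\varepsilon$ is
$$\Theta\!\left(\frac{\Delta K_q}{\varepsilon^{q+2}}\right)\ \text{ if the curvatures are known},\qquad \Theta\!\left(\frac{\Delta\sqrt{K_0K_{2q}}}{\varepsilon^{q+2}}\right)\ \text{ if they are not}.$$
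The constants depend only on $p$. Clipped AdaGrad needs $\Omega(\Delta\|L\|_1\|\sigma\|_1^q/\varepsilon^{q+2})$ queries under every tuning. Both gaps between these three quantities are unbounded. The middle rate is attained by a method that is told nothing about $L$, $\sigma$ or $p$. Its guarantee holds with high probability and under generalized smoothness. The matching lower bound applies to all randomized algorithms.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}f(x),\qquad \mathcal X\subseteq\mathbb R^d,$$
where $f$ may be nonconvex and only stochastic gradients are available. Coordinate-wise methods such as AdaGrad [McMahan and Streeter, 2010; Duchi et al., 2011] are designed for problems whose coordinates differ. Coordinates can differ in their curvature $L_i$ and in their noise level $\sigma_i$, and these two scales need not be related.

> **Algorithm 1: Clipped AdaGrad**
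>
> **Input:** $x_0$, stepsize $h>0$, threshold $C\in(0,\infty]$, accumulator $y_0=y_{\rm init}\mathbf 1\ge0$, stabilizer $\nu\ge0$.
>
> For $t=0,1,\dots$, query $g_t$ at $x_t$ and set:
> 1. $\tilde g_t=\min\{1,C/\|g_t\|_2\}\,g_t$.
> 2. $y_{t+1}=y_t+\tilde g_t^{\odot2}$.
> 3. $x_{t+1}=x_t-h\,\tilde g_t/(\sqrt{y_{t+1}}+\nu)$ coordinate-wise, with $0/0=0$.

Mazumder et al. [2026] asked which geometry this metric learns. They showed that a rare shock can make the unclipped method damp a flat coordinate far more than a steep one, and they called the effect *anisotropic miscalibration*. They also proved that clipping restores high-probability convergence under generalized smoothness and bounded variance.

Their bound does not depend on how curvature and noise are arranged across coordinates, so it cannot tell whether the clipped metric is a good one. The same is true of the current benchmark for coordinate-wise methods under heavy tails, the complexity $\Delta\|L\|_1\|\sigma\|_1^q\varepsilon^{-(q+2)}$ [Yu et al., 2026; Kim and Fan, 2026]. That expression multiplies the curvature of the stiff coordinates by the noise of the flat ones. This suggests two questions.

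> *Does clipping give AdaGrad the right geometry? If it does not, how much of that geometry can any algorithm learn from noisy gradients?*

The first answer is no. We answer the second up to constant factors, for every profile of curvature and noise.

### 1.1 Our Contributions

- **Clipping leaves AdaGrad miscalibrated (Proposition 1).** For every profile and every tuning, Algorithm 1 pays the full product $\|L\|_1\|\sigma\|_1^q$.

- **No algorithm can fully learn the curvature (Theorem 1).** An algorithm that is not told which coordinates are stiff pays $\sqrt{K_0K_{2q}}$. This holds even if it knows every noise level and the sorted list of curvatures.

- **An optimal method (Theorem 2).** Algorithm 2 attains $\sqrt{K_0K_{2q}}$ for all profiles and all $p$ at once. It learns a memory length for each coordinate. The leading term of its complexity has no logarithm, no dimension factor and no dependence on the confidence level.

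- **The exact price of miscalibration (Corollary 1).** With known curvatures the optimal constant is $K_q$. Not knowing them therefore costs a factor $\Theta(\sqrt{K_0K_{2q}}/K_q)$.

For example, take a noisy flat group of coordinates and a stiff group with little total noise: $L=(1,\mu)$ and $\sigma=(1,1/\mu)$, with $\mu\ge1$. In units of $\Delta\varepsilon^{-(q+2)}$, the complexity is of order $1$ with known curvature and of order $\sqrt\mu$ with unknown curvature. For clipped AdaGrad it is at least of order $\mu$.

### 1.2 Preliminaries

Fix $p\in(1,2]$ and $q=p/(p-1)$. For $L,\sigma\in(0,\infty)^d$ write
$$A=\|L\|_1,\qquad R=\|\sigma\|_1,\qquad \|x\|_L^2=\sum_iL_ix_i^2,\qquad \|y\|_*^2=\sum_iy_i^2/L_i .$$
Thus $\|y\|_1\le\sqrt A\,\|y\|_*$. An unmarked norm is the Euclidean or operator norm. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_p$ hides a constant depending only on $p$.

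**Assumption 1.** The function $f$ is differentiable on an open set $\mathcal X$, its sublevel sets are closed in $\mathbb R^d$, and $f(x_0)-f^\star\le\Delta$, where $f^\star=\inf f$ and $\Delta>0$.

#### 1.2.1 Generalized Smoothness and Noise

**Assumption 2.** Let $\Omega=\{x:f(x)<f^\star+3\Delta\}$. If the segment $[x,x']$ lies in $\Omega$, then $\|\nabla f(x)-\nabla f(x')\|_*\le\|x-x'\|_L$.

We call $f$ *globally smooth* if this inequality holds for all $x,x'\in\mathbb R^d$. For $f\in C^2$ this means $-\mathrm{diag}(L)\preceq\nabla^2f\preceq\mathrm{diag}(L)$. All our lower bounds use globally smooth functions.

Assumption 2 covers generalized smoothness. Suppose $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ with $\ell$ nondecreasing and sub-quadratic. Li et al. [2023] show that $\|\nabla f\|$ is then at most some $G_0<\infty$ on $\Omega$, and that $\nabla f$ is $\ell(2G_0)$-Lipschitz near each point of $\Omega$. So we may take $L_i=\ell(2G_0)$. If moreover $f\in C^2$ and $\pm\nabla^2f\preceq\ell(\|\nabla f\|)\,\mathrm{diag}(w)$, we may take $L=\ell(G_0)w$.

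**Assumption 3.** A query at $x_t$ returns $g_t=\nabla f(x_t)+\xi_t$, where $\mathbb E_{t-1}\xi_t=0$ and $\mathbb E_{t-1}|\xi_{t,i}|^p\le\sigma_i^p$ for every $i$. Here $\mathbb E_{t-1}$ conditions on everything that precedes $g_t$.

#### 1.2.2 Profiles and Complexity

A *profile* is a pair $L,\sigma\in(0,\infty)^k$. It records the total curvature and total noise of $k$ groups of coordinates. A *refinement* splits each pair $(L_j,\sigma_j)$ into finitely many pieces $(sL_j,s\sigma_j)$, with positive fractions $s$ summing to one, and lists all pieces in any order. Refinement preserves $A$, $R$ and
$$K_r=\Big(\sum_i(L_i\sigma_i^r)^{\frac1{r+1}}\Big)^{r+1},\qquad r\ge0 .$$
Note that $K_0=A$.

An algorithm *solves* a problem in $T$ queries if, with probability at least $1/2$, one of its first $T$ query points has $\|\nabla f\|_1\le\varepsilon$. An output counts as one more query. Consider all globally smooth problems satisfying Assumptions 1 and 3 whose coordinate bounds $(L',\sigma')$ refine $(L,\sigma)$.

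- $T_{\rm known}(\varepsilon)$ is the least $T$ in which a randomized algorithm that is given $(L',\sigma')$ solves all of them.
- $T_{\rm blind}(\varepsilon)$ is defined in the same way, except that the algorithm is given $\sigma'$ and only the sorted entries of $L'$.

Both kinds of algorithm also know the profile, $p$, $\Delta$ and $\varepsilon$.

Let $M_s$ be the power mean of order $s$ of the ratios $L_i/\sigma_i$, with weights $\sigma_i/R$. Then $K_r=R^{r+1}M_{1/(r+1)}$. Hölder's inequality and the monotonicity of power means give
$$K_q\ \le\ \sqrt{K_0K_{2q}}\ \le\ \sqrt{K_q\cdot AR^q}\ \le\ AR^q. \tag{1}$$
Equality holds throughout exactly when $L$ is proportional to $\sigma$, that is, when the noise has the same geometry as the objective.

## 2 Anisotropic Miscalibration and the Failure of Curvature Learning

We first show that clipped AdaGrad cannot improve on the right end of (1).

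**Proposition 1 (Lower bound for clipped AdaGrad).** There is $c_p>0$ with the following property. Fix a profile and $\Delta$, and let $\varepsilon$ be sufficiently small. For every choice of $(h,C,y_{\rm init},\nu)$ there is a globally smooth problem, with bounds refining the profile, on which Algorithm 1 satisfies
$$\mathbb P\Big(\|\nabla f(x_t)\|_1=2\varepsilon\ \text{ for all }t\le c_p\,\Delta AR^q\,\varepsilon^{-(q+2)}\Big)\ge\tfrac34 .$$

*Proof sketch.* The oracle usually returns zero and occasionally returns a large constant vector. All coordinates then have the same denominator and take the same steps $h_1,h_2,\dots$. The $k$-th step gains $2\varepsilon h_k$, while the curvature takes back a multiple of $Ah_k^2$. The net gain is $O(\varepsilon^2/A)$ for every value of $h_k$. The proof is in Appendix A.1.

Our main negative result shows which part of this loss no algorithm can avoid.

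**Theorem 1 (Lower bounds for all algorithms).** For every profile, every $\Delta$ and all sufficiently small $\varepsilon$,
$$T_{\rm blind}(\varepsilon)\gtrsim_p\frac{\Delta\sqrt{K_0K_{2q}}}{\varepsilon^{q+2}},\qquad T_{\rm known}(\varepsilon)\gtrsim_p\frac{\Delta K_q}{\varepsilon^{q+2}} .$$

*Proof sketch.* The idea is to let a few stiff coordinates make all coordinates look moderately stiff. Take a hard function $F$ of unit smoothness. Let $b(x)$ be a random linear sketch of $x$ that weights all coordinates equally. Let $a(x)$ be the same sketch, weighted by curvature. For $m\ge1$ consider
$$F(a)+m\Big[F\Big(a+\frac{b-a}{m}\Big)-F(a)\Big].$$
Its curvature is $O(1/m)$ in $b$ and $O(m)$ in $a$. On the diagonal $a=b$, however, its gradient is exactly that of $F(b)$. There it behaves like a function of unit smoothness that treats all coordinates alike.

In high dimension, a query chosen without knowing the stiff coordinates lies very close to the diagonal. The remaining discrepancy is small enough for the noise to hide it, so the algorithm never learns how to leave the diagonal.

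One obstacle remains. A gradient of size $\Gamma$ in a direction of curvature $1/m$ forces a gap of order $m\Gamma^2$. The standard hard chain of length $N$ has gradients of order $\sqrt N$, which would cancel the whole gain. We therefore construct a new chain with Lipschitz constant $O(\sqrt{N/m})$. A direct sum then handles general profiles. The proof is in Appendix A.2.

## 3 Related Work

**Table 1.** Leading complexity terms. The first row concerns $\|\nabla f\|_2\le\varepsilon$, and the others concern $\|\nabla f\|_1\le\varepsilon$.

| Work | Method | Uses each $L_i$ | Noise | Complexity | Guarantee |
|---|---|---|---|---|---|
| Mazumder et al. [2026] | Clipped AdaGrad | no | $p=2$ | $\tilde O(d^2\varepsilon^{-4})$ | high probability |
| Jiang et al. [2025] | AdaGrad | no | $p=2$ | $\tilde O(\Delta AR^2\varepsilon^{-4})$ | expectation |
| Yu et al. [2026] | SignSGD, Lion | no | $p\in(1,2]$ | $O(\Delta AR^q\varepsilon^{-q-2})$ | expectation |
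| Kim and Fan [2026] | Adam, coordinate-wise stabilizer | yes | $p\in(1,2]$ | $O(\Delta AR^q\varepsilon^{-q-2})$ | expectation |
| **This work** | Algorithm 2 | no | $p\in(1,2]$ | $\Theta(\Delta\sqrt{K_0K_{2q}}\,\varepsilon^{-q-2})$ | high probability |

**Clipping and Heavy-Tailed Noise.** The exponent $q+2$ is optimal in the Euclidean setting [Zhang et al., 2020; Arjevani et al., 2023]. Chezhegov et al. [2025] showed that clipping improves the confidence dependence of AdaGrad-type methods. Liu [2026a] proved that unclipped AdaGrad converges for $p>4/3$. Proposition 1 adapts the trajectory-interpolation lower bounds of Jiang et al. [2025] and Liu [2026a]. What it adds is that the cost $AR^q$ persists on every profile, including those with $K_q\ll AR^q$.

**Lower Bounds and the Price of Adaptivity.** We use the zero-chain method, sign symmetrization and random embeddings of Carmon et al. [2020], and the Bernoulli oracle of Arjevani et al. [2023]. Tao et al. [2026] use $\ell_1$ lower bounds to compare SignSGD with SGD. Carmon and Hinder [2024] quantify the price of unknown scalar parameters in convex problems. With exact gradients and strong convexity, Kunstner et al. [2023] find a diagonal preconditioner within a factor $O(\sqrt d)$ of the best one. To our knowledge, the disguise construction, the chain with a small Lipschitz constant and the quantity $\sqrt{K_0K_{2q}}$ are new.

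**Online Learning of Updates.** Choosing the increments of an optimizer by an online learner is due to Cutkosky et al. [2023]. Ahn and Cutkosky [2024] do this coordinate by coordinate. Combining learners on geometric time scales is standard [Daniely et al., 2015], and Liu [2026b] observed that projected AdaGrad adapts to the tail index. We also borrow from Rakhlin and Sridharan [2017] the use of regret inequalities to bound martingales. Our addition is to compare each coordinate with its own time scale, and to show that doing so is optimal.

## 4 New Upper Bounds

Our method gives all coordinates the same speed limit $h$ and lets each decide how long to average its gradients. A long window removes more noise, but its information becomes stale as the iterate moves.

The building block is a projected AdaGrad ascent step on a compact convex set $\mathcal K$ of diameter at most $2$. Given a state $(w,Y)$ and a vector $a$, the step $\mathrm{Ada}_{\mathcal K}(a)$ is
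$$Y\leftarrow Y+\|a\|^2,\qquad w\leftarrow\Pi_{\mathcal K}\big(w+a/\sqrt Y\big),$$
with no move when $Y=0$. It has the following classical guarantee.

**Lemma 1 (Regret).** Start from $Y=0$, and let $w_t$ be the state before $a_t$ is received. For every $n$ and $u\in\mathcal K$,
$$\sum_{t\le n}\langle a_t,u-w_t\rangle\le3\Big(\sum_{t\le n}\|a_t\|^2\Big)^{1/2}.$$

> **Algorithm 2: Multi-window clipped AdaGrad**
>
> **Input:** $x_0$, horizon $T\ge64$, speed $h$, threshold $C$. Put $J=\lfloor\log_2T\rfloor$.
>
> For each coordinate $i$, keep $e_i\in[-1,1]^J$ (initially $0$) and $w_i$ in the probability simplex $\mathcal S\subset\mathbb R^J$ (initially uniform). Each $w_i$ and each $e_{i,j}$ has its own accumulator, initially $0$.
>
> For $t=1,\dots,T$:
> 1. Set $v_{t,i}=\langle w_i,e_i\rangle$ and $x_t=x_{t-1}-hv_t$.
> 2. Query $g_t$ at $x_t$ and set $\tilde g_t=\min\{1,C/\|g_t\|_1\}\,g_t$.
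> 3. Update each $w_i$ by $\mathrm{Ada}_{\mathcal S}(\tilde g_{t,i}\,e_i)$.
> 4. Update each $e_{i,j}$ by $\mathrm{Ada}_{[-1,1]}(\tilde g_{t,i})$. If $2^j$ divides $t$, reset $e_{i,j}$ and its accumulator to $0$.

Each iteration uses one stochastic gradient and $\tilde O(d)$ time and memory.

### 4.1 Pathwise Localization

As in Li et al. [2023] and Mazumder et al. [2026], we stop the analysis when the trajectory leaves a sublevel set. Define
$$\tau=\min\{t\ge1:f(x_t)>f^\star+2\Delta\}\wedge T,\qquad \gamma_t=\nabla f(x_t),\qquad G=\sqrt{6A\Delta}.$$

**Lemma 2 (One-step descent).** Suppose Assumptions 1 and 2 hold and $h\le\frac14\sqrt{\Delta/A}$. For $1\le t\le\tau$ we have $[x_{t-1},x_t]\subset\Omega$, and
$$\|\gamma_t\|_*^2\le6\Delta,\qquad \|\gamma_t\|_1\le G,\qquad \|\gamma_t-\gamma_{t-1}\|_*\le h\sqrt A,$$
$$f(x_t)-f(x_{t-1})\le-h\langle\gamma_t,v_t\rangle+\tfrac12Ah^2 .$$

Lemmas 1 and 2 are proved in Appendix A.3.

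### 4.2 Calibrating Parameters

The next lemma compares the algorithm with an arbitrary assignment of windows to coordinates. The assignment appears only in the analysis. Put $\Lambda=\log(3/\delta)$ for $\delta\in(0,1)$.

**Lemma 3 (Summed descent).** Suppose Assumptions 1–3 hold, $h\le\frac14\sqrt{\Delta/A}$ and $C\ge2G$. Fix powers of two $n_1,\dots,n_d\in[64,T]$. With probability at least $1-\delta$,
$$f(x_\tau)-f(x_0)+\frac h2\sum_{t\le\tau}\|\gamma_t\|_1\le hT\mathcal E,$$
where
$$\mathcal E=\underbrace{2h\Big(A\sum_iL_in_i^2\Big)^{1/2}}_{\text{staleness}}+\underbrace{24\sum_i\sigma_in_i^{-1/q}}_{\text{averaged noise}}+\sqrt J\Big(\frac{10G}{\sqrt T}+\frac{12R}{T^{1/q}}+\frac{52R^p}{C^{p-1}}+\frac{14C\Lambda}{T}\Big). \tag{2}$$

*Proof sketch.* By Lemma 1, coordinate $i$ does nearly as well as the best fixed sign on each window of length $n_i$. That sign is suboptimal only through the noise and through the variation of $\gamma_{t,i}$ within the window. One application of Cauchy–Schwarz bounds the variations of all coordinates together. The proof is in Appendix A.3.

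Minimizing the staleness at a fixed level of averaged noise gives $n_i\propto(\sigma_i/L_i)^{q/(2q+1)}$. This is where $K_{2q}$ comes from. Since the algorithm competes with these windows without knowing them, its parameters can be set as
$$\boxed{\ h=\frac{4\Delta}{\varepsilon T},\qquad C=\frac{\varepsilon T}{400\,\Lambda\sqrt J}.\ } \tag{3}$$
Neither formula involves $L$, $\sigma$, $p$ or $d$.

**Theorem 2 (Optimal rate without curvature information).** There is a constant $C_p$, depending only on $p$, with the following property. Suppose Assumptions 1–3 hold, $T\ge64$, and
$$T\ge C_p\left[\frac{\Delta\sqrt{K_0K_{2q}}}{\varepsilon^{q+2}}+\frac{JA\Delta}{\varepsilon^2}+\Lambda\Big(\frac{R\sqrt J}{\varepsilon}\Big)^q+\frac{\Lambda\sqrt{JA\Delta}}{\varepsilon}\right]. \tag{4}$$
Run Algorithm 2 with the parameters (3). With probability at least $1-\delta$, we have $f(x_t)\le f^\star+2\Delta$ for all $t\le T$, and
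$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|_1\le\varepsilon .$$

The proof is in Appendix A.4. By (1), whenever knowing the curvatures would improve the benchmark $AR^q$ by a factor $\mu$, the leading term of (4) improves it by a factor of order at least $\sqrt\mu$.

For comparison we record the rate with known curvature. It follows from the usual analysis of clipped SGD, with stepsizes optimized coordinate by coordinate.

**Proposition 2 (The calibrated metric).** Let $f$ be globally smooth, and suppose Assumptions 1 and 3 hold. Put
$$\varepsilon_i=\frac{\varepsilon}{16}\Big(\frac{L_i\sigma_i^q}{K_q}\Big)^{\frac1{q+1}},\qquad n_i=\Big(\frac{\sigma_i}{\varepsilon_i}\Big)^q,\qquad \rho=\frac{(\varepsilon/16)^{q+1}}{K_q},$$
and suppose every $n_i\ge8$. Let $x_{t+1,i}=x_{t,i}-(\rho/\varepsilon_i)\,\hat g_{t,i}$, where $\hat g_{t,i}$ is $g_{t,i}$ truncated to $[-2n_i\varepsilon_i,2n_i\varepsilon_i]$. If $T\ge4\Delta/(\rho\varepsilon)$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_1\le\varepsilon/2$.

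**Corollary 1 (The price of miscalibration).** For every profile, every $\Delta$ and all sufficiently small $\varepsilon$,
$$T_{\rm known}(\varepsilon)\asymp_p\frac{\Delta K_q}{\varepsilon^{q+2}},\qquad T_{\rm blind}(\varepsilon)\asymp_p\frac{\Delta\sqrt{K_0K_{2q}}}{\varepsilon^{q+2}} .$$

Both statements are proved in Appendix A.5.

## 5 Discussion of the Results and Conclusion

A calibrated denominator is proportional to $(L_i\sigma_i^q)^{1/(q+1)}$, so it depends on both curvature and noise. Theorem 1 shows that its benefit cannot be fully recovered from stochastic gradients in high dimension. Theorem 2 recovers all that can be recovered, by adapting the memory of each coordinate. Clipping has a separate role. It gives Algorithm 2 its logarithmic dependence on $1/\delta$, but by Proposition 1 it does not calibrate AdaGrad.

The results have the following limits.

- The threshold on $\varepsilon$ in the lower bounds depends on the profile, $\Delta$ and $p$. Theorem 2 has no such restriction.
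- The dimension in Theorem 1 grows polynomially in $1/\varepsilon$. In small fixed dimension the curvature may be learnable.
- The lower bounds concern oracles satisfying only Assumption 3. They do not cover Hessian-vector products or mean-squared smoothness.
- We use the $\ell_1$ criterion that is standard for coordinate-wise methods. Our upper bounds also control $\|\nabla f\|_2$, but we do not claim optimality for that criterion.

## Appendix A: Proofs

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put
$$\psi(t)=\int_0^t\big(1-\Psi(|u|)\big)\,du .$$
Then $\psi$ is smooth and odd, with $0\le\psi'\le1$ and $|\psi|\le1$. It equals $t$ for $|t|\le\frac12$, and $\psi'=0$ for $|t|\ge1$. All lower-bound instances start at $x_0=0$.

If $\chi\sim\mathrm{Bernoulli}(\pi)$, then
$$\big(\mathbb E|\chi/\pi-1|^p\big)^{1/p}\le\pi^{-1/q}+1\le2\pi^{-1/q}. \tag{A.1}$$

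For $0<\upsilon\le\min_j\sigma_j$, the *$\upsilon$-refinement* splits group $j$ into $\lfloor\sigma_j/\upsilon\rfloor$ *full pieces*, each with noise $\upsilon$ and curvature $\upsilon L_j/\sigma_j$, and at most one leftover piece.

### A.1 Proof of Proposition 1

Take the $\upsilon$-refinement with $\upsilon=\min_j\sigma_j$. The objective ignores the leftover pieces and the oracle returns zero on them, so we work on the $D$ full pieces. Denote their curvatures by $L'_i$ and put $A'=\sum_iL'_i$. Then $D\upsilon\ge R/2$ and $A'\ge A/2$.

**Step 1: the oracle.** Put $\gamma=2\varepsilon/D$ and $\pi=(2\gamma/\upsilon)^q\le(8\varepsilon/R)^q$. For small $\varepsilon$ we have $\pi\le1$. If $\|\nabla f(x)\|_\infty\le\gamma$, the oracle returns $(\chi/\pi)\nabla f(x)$ with a fresh $\chi\sim\mathrm{Bernoulli}(\pi)$. Otherwise it returns $\nabla f(x)$. By (A.1), Assumption 3 holds with noise level $\upsilon$.

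**Step 2: the objective.** Suppose Algorithm 1 receives $(\gamma/\pi)\mathbf 1$ repeatedly. Its $k$-th step is then $-h_k\mathbf 1$ for a deterministic $h_k>0$. Put $s_k=-(h_1+\dots+h_k)$, with $s_0=0$. Let $\lambda=cA'$ for a small absolute constant $c$, and let $n=\lfloor\lambda\Delta/(4\varepsilon^2)\rfloor$. Define
$$V(s)=\lambda\sum_{k=1}^nh_k^2\,\Psi\Big(\frac{s_{k-1}-s}{h_k}\Big).$$
The derivatives of the summands have disjoint supports, so $|V''|\lesssim\lambda$. Since $V\ge0$, this implies $(V')^2\lesssim\lambda V$. For $k\le n$ we have $V'(s_k)=0$ and $V(s_k)=\lambda\sum_{j\le k}h_j^2$.

With $a(x)=\sum_iL'_ix_i/A'$ and $\bar x=\sum_ix_i/D$, set
$$Z=\Delta+V(a(x)),\qquad Y=2\varepsilon\bar x,\qquad f(x)=Z+Z\,\psi(Y/Z).$$
Then $f\ge0$ and $f(0)=\Delta$. As a function of $(Z,Y)$, this expression has bounded first derivatives and Hessian $O(1/Z)$. Hence, for every direction $v$,
$$|v^\top\nabla^2f\,v|\lesssim\Big(|V''|+\frac{(V')^2}{Z}\Big)a(v)^2+\frac{\varepsilon^2\bar v^2}{Z}\lesssim\frac{\lambda}{A'}\|v\|_{L'}^2+\frac{\varepsilon^2}{\Delta D}\|v\|^2 .$$
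For small $c$ and $\varepsilon$, the function $f$ is therefore globally smooth with bounds $L'$.

**Step 3: the trajectory.** Since $4\varepsilon h_j-\lambda h_j^2\le4\varepsilon^2/\lambda$, at $x=s_k\mathbf 1$ with $k\le n$ we have
$$2|Y|=4\varepsilon\sum_{j\le k}h_j\le\Delta+\lambda\sum_{j\le k}h_j^2=Z .$$
Thus $\nabla f(s_k\mathbf 1)=\gamma\mathbf 1$, which has $\ell_1$ norm $2\varepsilon$.

A zero response leaves the state of Algorithm 1 unchanged. So after $k\le n$ successes of $\chi$, the iterate is $s_k\mathbf 1$. By Markov's inequality, $T\le(n+1)/(4\pi)$ queries contain more than $n$ successes with probability at most $1/4$. Finally, $(n+1)/(4\pi)\gtrsim_p\Delta AR^q\varepsilon^{-(q+2)}$. ∎

### A.2 Proof of Theorem 1

#### A.2.1 A hard chain with a small Lipschitz constant

**Lemma 4.** For every real $m\ge1$ and integer $N\ge m^2$, there is a $C^\infty$ function $F:\mathbb R^N\to\mathbb R$ with the following properties.

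1. Everywhere, $|F|\lesssim N$, $\|\nabla^2F\|\lesssim1$, $\|\nabla F\|_\infty\lesssim1$, $\|\nabla F\|^2\lesssim N/m$ and $|\langle\nabla F(z),z\rangle|\lesssim N^2$.
2. If $k\ge0$ and $z_j=0$ for all $j>k$, then $\partial_jF(z)=0$ for all $j>k+1$.
3. If $z_N=0$, then $\|\nabla F(z)\|\ge1/4$.

*Proof.* Put $H=\sqrt m$ and $c_1=\sup\Psi'$. Define
$$\Upsilon(t)=2\big(\psi(t/2)+\psi(1)\big)\Big(1-\Psi\big(\tfrac{t}{4H}\big)\Big).$$
This function takes values in $[0,4]$ and is supported in $[-2,4H]$. Its first two derivatives are bounded by absolute constants. Moreover $\Upsilon'=1$ on $[-1,1]$, $\Upsilon'\ge-c_1/H$ on $[2H,4H]$, and $\Upsilon'\ge0$ elsewhere.

Define $S$ by $S(0)=0$ and
$$S'(t)=\frac{1+c_1}{H}\,\Psi(2|t|)\Big(1-\Psi\big(\tfrac{|t|}{8H}\big)\Big).$$
Then $|S|\lesssim1$, $|S''|\lesssim1$ and $0\le S'\lesssim1/H$. Also $S'=(1+c_1)/H$ for $\frac12\le|t|\le4H$.

With the convention $z_0=1$, and for $s\in\{+1,-1\}$, let
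$$P_s(z)=\sum_{j=1}^N\Psi(sz_{j-1})\Upsilon(sz_j),\qquad \omega(P)=2\sqrt{m(m+P)},$$
$$F(z)=\omega(P_{-1}(z))-\omega(P_{+1}(z))-\sum_{j=1}^NS(z_j).$$
Differentiating gives
$$-\partial_jF=S'(z_j)+\sum_{s=\pm1}\omega'(P_s)\big[\Psi(sz_{j-1})\Upsilon'(sz_j)+\Psi'(sz_j)\Upsilon(sz_{j+1})\big], \tag{A.2}$$
where the last product is omitted for $j=N$, and $\omega'(P)^2=m/(m+P)\le1$. Property 2 is immediate from (A.2).

*Property 1.* We have $0\le P_s\le4N$ and $m\le N$, so $|F|\lesssim N$. By (A.2), $|\partial_jF|\lesssim1$, and $\partial_jF=0$ when $|z_j|\ge8H$. Hence $|\langle\nabla F,z\rangle|\lesssim NH\le N^2$.

The function $\Psi(u)\Upsilon(v)$ is nonnegative and has bounded Hessian. Its squared gradient is therefore at most a constant times its value. Each variable occurs in at most two terms of $P_s$, so $\|\nabla P_s\|^2\lesssim P_s$ and $\|\nabla^2P_s\|\lesssim1$. Consequently
$$\|\nabla(\omega\circ P_s)\|^2\lesssim\frac{mP_s}{m+P_s}\le m,\qquad \|\nabla^2(\omega\circ P_s)\|\lesssim1+\frac{\sqrt m\,P_s}{(m+P_s)^{3/2}}\le2 .$$
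Thus $\|\nabla^2F\|\lesssim1$ and $\|\nabla F\|^2\lesssim m+N/m\le2N/m$.

*Property 3.* Let $M=\{1\le j\le N:\frac12\le|z_j|\le4H\}$. At most one term of (A.2) is negative, and it is at least $-c_1/H$. So $-\partial_jF\ge1/H$ for $j\in M$. If $|M|\ge m$, then $\|\nabla F\|\ge1$.

Suppose $|M|<m$. Since $z_0=1$ and $z_N=0$, there is a sign $s$ for which
$$Q=\{j:sz_{j-1}\ge1,\ |z_j|<1\}$$
is nonempty. For $j\in Q$ all terms of (A.2) are nonnegative, so $-\partial_jF\ge\omega'(P_s)$.

If the $j$-th term of $P_s$ is nonzero and $j\notin Q$, then either $\frac12<sz_{j-1}<1$ or $1\le|z_j|\le4H$. So $j-1\in M$ or $j\in M$. It follows that $P_s\le4|Q|+8m$, and
$$\|\nabla F\|^2\ge\frac{|Q|\,m}{9m+4|Q|}\ge\frac1{13}. \qquad∎$$

#### A.2.2 Disguising the curvature

Let $\Gamma$ be an absolute multiple of $\sqrt{N/m}$ with $\|\nabla F\|\le\Gamma$. For $a,b\in\mathbb R^N$ define
$$\Phi(a,b)=F(a)+m\Big[F\Big(a+\frac{b-a}{m}\Big)-F(a)\Big]+\Gamma\Big(\sqrt{m^2\Gamma^2+\|b-a\|^2}-m\Gamma\Big).$$

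**Lemma 5.** The function $\Phi$ has the following properties.

1. $\nabla_a\Phi(z,z)=0$ and $\nabla_b\Phi(z,z)=\nabla F(z)$.
2. $\Phi(0,0)-\inf\Phi\lesssim N$, $\|\nabla_a\Phi\|\le2m\Gamma$ and $\|\nabla_b\Phi\|\le2\Gamma$.
3. The second derivative of $\Phi$ in a direction $(a',b')$ has absolute value $\lesssim m\|a'\|^2+\|b'\|^2/m$.

*Proof.* View the last term of $\Phi$ as a function of $b-a$. Its gradient vanishes at $0$ and has norm at most $\Gamma$. Its Hessian has norm at most $1/m$. Its value is at least $\Gamma\|b-a\|-m\Gamma^2$.

With $c=(1-1/m)a+b/m$, the other terms equal $mF(c)-(m-1)F(a)$. Their gradient is $(m-1)(\nabla F(c)-\nabla F(a))$ in $a$ and $\nabla F(c)$ in $b$. Their value is at least $F(a)-\Gamma\|b-a\|$, so $\Phi\ge\inf F-m\Gamma^2$. Since $m\Gamma^2\lesssim N$, this proves 1 and 2.

For 3, the second derivative is bounded in absolute value by a constant times
$$m\|(1-1/m)a'+b'/m\|^2+m\|a'\|^2+\|b'-a'\|^2/m\ \lesssim\ m\|a'\|^2+\|b'\|^2/m. \qquad∎$$

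#### A.2.3 One block of coordinates

**Lemma 6.** There is $c_p>0$ with the following property. Fix $0<\lambda_0\le\lambda_1$, $\bar\sigma>0$, $\Delta>0$, $W\ge1$ and $\delta_0\in(0,1)$. Let $\varepsilon$ be sufficiently small, and then let $D$ be sufficiently large. Suppose $L\in(0,\infty)^D$ satisfies
$$\min_iL_i\ge\lambda_0/D,\qquad \sum_iL_i\ge\lambda_1,\qquad \max_iL_i\le W\min_iL_i .$$
Then there are a random permutation $L'$ of $L$, a random function $f$ on $\mathbb R^D$, and an oracle for $f$ with noise level $\bar\sigma/D$ in each coordinate, such that for every algorithm both of the following hold with probability at least $1-\delta_0$:

- $f$ is globally smooth with bounds $L'$, and $f(0)-f^\star\le\Delta$;
- $\|\nabla f\|_1>\varepsilon$ at each of the first $c_p\Delta\sqrt{\lambda_0\lambda_1}\,\bar\sigma^q\varepsilon^{-(q+2)}$ queries.

*Proof.* We build a normalized instance and rescale it in Step 6. Let $m=\sqrt{\lambda_1/\lambda_0}$, let $N\ge\max\{m^2,8/\delta_0\}$ be an integer, and let $\pi\in(0,1]$. Put
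$$T=\Big\lfloor\frac N{2\pi}\Big\rfloor,\qquad \pi'=\frac{\delta_0}{100T},\qquad B=4mW\Gamma\sqrt N,\qquad \varrho=mB+c'N^2,\qquad \eta=\frac{\pi'}{c'mWN},$$
where $c'$ is a sufficiently large absolute constant. None of these depends on $D$.

**Step 1: the embedding.** Let $L'$ be a uniformly random permutation of $L$, and put $w_i=L'_i/\sum_jL_j\le W/D$. Independently, let $U$ be an $N\times D$ matrix of independent uniform signs, with columns $u_i$. Define
$$a(y)=\sum_iw_iy_iu_i,\qquad b(y)=\frac1D\sum_iy_iu_i .$$

Let $\mathcal G$ be the event that each of the tensors $\sum_iw_iu_i^{\otimes2}$, $\frac1D\sum_iu_i^{\otimes2}$ and $\frac1D\sum_iu_i^{\otimes4}$ is within $1/100$ of its mean in Frobenius norm. The expected squared deviations are at most $WN^4/D$, so $\mathbb P(\mathcal G^c)\lesssim WN^4/D$. On $\mathcal G$, for all $y$ and $z$,
$$\|a(y)\|^2\le2\sum_iw_iy_i^2,\qquad \|b(y)\|^2\le\frac2D\|y\|^2,\qquad \frac1D\sum_i|\langle u_i,z\rangle|\ge\frac{\|z\|}2 . \tag{A.3}$$
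For the last inequality take $\|z\|=1$. The empirical second moment of $\langle u_i,z\rangle$ is at least $0.99$, and the fourth is at most $3.01$. By Hölder's inequality the first absolute moment is at least $0.99^{3/2}/3.01^{1/2}>1/2$.

**Step 2: the objective.** Let $\varphi(t)=2\varrho\,\psi(t/(2\varrho))$. Then $\varphi(t)=t$ for $|t|\le\varrho$, $|\varphi|\le2\varrho$, $0\le\varphi'\le1$ and $|\varphi''|\lesssim1/\varrho$. With $y_i=\varphi(x_i)$, set
$$f(x)=\Phi(a(y),b(y))+\frac BD\sum_i\big(|x_i|-|y_i|\big).$$
The second term is smooth, nonnegative and zero near the origin. So $f(0)-f^\star\lesssim N$.

For $z\in\mathbb R^N$ define the vector $\mathcal T_x(z)$, which is affine in $z$, by
$$D\,\mathcal T_x(z)_i=\varphi'(x_i)\langle u_i,z\rangle+B\big(1-\varphi'(x_i)\big)\operatorname{sign}(x_i).$$
The chain rule gives
$$\partial_if(x)=\mathcal T_x\big(\nabla_b\Phi+Dw_i\nabla_a\Phi\big)_i . \tag{A.4}$$
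By Lemma 5, $|\langle u_i,\nabla_b\Phi+Dw_i\nabla_a\Phi\rangle|\le B$. The terms of $\nabla^2f$ that contain $\varphi''$ are therefore diagonal and of size $\lesssim B/(\varrho D)\le1/(mD)$. Lemma 5 and (A.3) bound the remaining terms. On $\mathcal G$ we obtain
$$|v^\top\nabla^2f(x)\,v|\lesssim\sum_i\Big(mw_i+\frac1{mD}\Big)v_i^2\qquad\text{for all }x,v. \tag{A.5}$$

**Step 3: the oracle.** Given $x$, write $a=a(y)$ and $b=b(y)$. Let $k(x)$ be the largest $j$ with $|b_j|>\eta$, or $0$ if there is none. Let $b^\circ$ be $b$ with all entries after $k(x)$ set to zero, and put $z^\circ=\nabla F(b^\circ)$. By Lemma 4, $z^\circ$ is supported on the first $k(x)+1$ entries. Let $z^+$ be its component along coordinate $k(x)+1$, with $z^+=0$ if $k(x)=N$. Define
$$\bar g(x)=\mathcal T_x(z^\circ),\qquad r(x)=\nabla f(x)-\bar g(x).$$

The oracle draws fresh independent $\chi\sim\mathrm{Bernoulli}(\pi)$ and $\chi'\sim\mathrm{Bernoulli}(\pi')$, and returns
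$$g=\mathcal T_x\big(z^\circ+(\chi/\pi-1)z^+\big)+\begin{cases}(\chi'/\pi')\,r(x)&\text{if }D\|r(x)\|_\infty\le\pi',\\ r(x)&\text{otherwise.}\end{cases} \tag{A.6}$$
This is unbiased at every $x$. By (A.1) and $\|\nabla F\|_\infty\lesssim1$,
$$D\,\big(\mathbb E|g_i-\partial_if(x)|^p\big)^{1/p}\lesssim\pi^{-1/q}. \tag{A.7}$$

Suppose $\|a-b\|\le\eta$. Then $(a,b)$ is within $3\sqrt N\eta$ of $(b^\circ,b^\circ)$. By Lemma 5, $\nabla\Phi$ is $O(m)$-Lipschitz and equals $(0,z^\circ)$ at that point. So (A.4) gives $D\|r(x)\|_\infty\lesssim mWN\eta$. By the choice of $\eta$,
$$\|a-b\|\le\eta\quad\Longrightarrow\quad D\|r(x)\|_\infty\le\pi'. \tag{A.8}$$

**Step 4: large gradients.** We claim that on $\mathcal G$,
$$k(x)<N\ \text{ and }\ \|a-b\|\le\eta\quad\Longrightarrow\quad\|\nabla f(x)\|_1>\tfrac1{100}. \tag{A.9}$$
Put $\zeta_i=\langle u_i,z^\circ\rangle$, so that $|\zeta_i|\le B$. Since $b^\circ_N=0$, Lemma 4 and (A.3) give $\frac1D\sum_i|\zeta_i|\ge\frac18$.

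Let $O=\{i:|x_i|>\varrho,\ x_i\zeta_i<0\}$. For $i\notin O$ we have $D|\bar g_i|\ge|\zeta_i|$ and $y_i\zeta_i\le2\varrho|\zeta_i|$. For $i\in O$ we have $y_i\zeta_i\le-\varrho|\zeta_i|$. Therefore
$$\langle z^\circ,b\rangle=\frac1D\sum_iy_i\zeta_i\le\frac{3\varrho}D\sum_{i\notin O}|\zeta_i|-\frac\varrho D\sum_i|\zeta_i|\le3\varrho\|\bar g\|_1-\frac\varrho8 .$$
On the other hand, $|\langle z^\circ,b\rangle|\le|\langle\nabla F(b^\circ),b^\circ\rangle|+\eta\|z^\circ\|_\infty\lesssim N^2$, so $|\langle z^\circ,b\rangle|\le\varrho/16$. Hence $\|\bar g\|_1\ge1/48$. By (A.8), $\|r\|_1\le\pi'\le1/100$, and (A.9) follows.

**Step 5: the responses reveal no curvature.** Let $\chi_t,\chi'_t$ be the coins of query $t$, and put $n_t=\chi_1+\dots+\chi_t$. By Chebyshev's inequality, $\mathbb P(n_T\ge N)\le2/N$. Also $\mathbb P(\chi'_t=1\text{ for some }t\le T)\le\delta_0/100$. Condition on the seed of the algorithm and on coins for which neither event occurs. This does not change the law of $(U,L')$.

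Define a *reference run* of the algorithm. Its query $x_t$ is answered by the first term of (A.6) alone, with $k$ computed from the first $n_{t-1}$ entries of $b$ only. The argument of $\mathcal T_{x_t}$ is supported on the first $k+\chi_t\le n_t$ entries. So the answer is a function of $x_t$ and the first $n_t$ rows of $U$. By induction, $x_t$ is a function of the first $n_{t-1}$ rows of $U$. In particular, it is independent of the later rows and of $L'$.

At $x_t$ we therefore have $\mathbb E\,b_j^2\le4\varrho^2/D$ for $j>n_{t-1}$.

Next condition on $U$ as well, and put $c_i=y_iU_{ji}$ and $\bar c=\frac1D\sum_ic_i$. Then $a_j=\sum_iw_ic_i$ has mean $\bar c=b_j$. The variance formula for a uniformly permuted sum gives
$$\mathbb E(a_j-b_j)^2=\frac1{D-1}\sum_i\Big(w_i-\frac1D\Big)^2\sum_i(c_i-\bar c)^2\le\frac{8W\varrho^2}{D}.$$
By Markov's inequality and a union bound, except with probability $12TNW\varrho^2/(\eta^2D)$, every reference query with $t\le T$ satisfies
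$$\|a-b\|\le\eta\qquad\text{and}\qquad|b_j|\le\eta\ \text{ for all }j>n_{t-1}.$$

At such a query the true oracle uses the same $k$ as the reference run. Its second term vanishes, by (A.8) and $\chi'_t=0$. By induction the true run equals the reference run, and $k(x_t)\le n_{t-1}<N$ throughout. On $\mathcal G$, (A.9) now gives $\|\nabla f(x_t)\|_1>1/100$ for all $t\le T$.

The total failure probability is at most $\delta_0$ once $D$ exceeds a polynomial in $N,T,m,W,1/\delta_0$. This polynomial does not depend on the algorithm.

**Step 6: rescaling.** Let $\varepsilon'=100\varepsilon$ and $\lambda=c\sqrt{\lambda_0\lambda_1}$, with $c$ a small absolute constant. Replace $f$ by $(\varepsilon'^2/\lambda)f(\lambda x/\varepsilon')$, and scale the oracle accordingly. Gradients and noise are multiplied by $\varepsilon'$, and Hessians by $\lambda$. Since
$$\lambda\Big(mw_i+\frac1{mD}\Big)=c\Big(\lambda_1w_i+\frac{\lambda_0}D\Big)\le2cL'_i,$$
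(A.5) gives global smoothness with bounds $L'$.

Take $N=\lfloor c\Delta\lambda/\varepsilon'^2\rfloor$ and $\pi=(c'\varepsilon'/\bar\sigma)^q$. Both are admissible for small $\varepsilon$. The gap is then at most $\Delta$, and by (A.7) the noise level is at most $\bar\sigma/D$. Finally, $T\gtrsim_p\Delta\sqrt{\lambda_0\lambda_1}\,\bar\sigma^q\varepsilon^{-(q+2)}$. ∎

#### A.2.4 General profiles

**Direct sums.** Take at most $k$ disjoint blocks of coordinates, where $k$ is the number of groups in the profile, and weights $\alpha_j>0$ that sum to one. On block $j$ place an independent instance from Lemma 6 with gap $\alpha_j\Delta$, accuracy $\alpha_j\varepsilon$ and $\delta_0=1/(4k)$. Let $f$ be the sum of these functions. It ignores all other coordinates, on which the oracle returns zero.

An algorithm for $f$ is also an algorithm for block $j$, if the instances and coins of the other blocks are included in its seed. Let $T$ be the smallest of the block bounds. By a union bound, with probability at least $3/4$ the instance is admissible and $\|\nabla f\|_1>\sum_j\alpha_j\varepsilon=\varepsilon$ at the first $T$ queries.

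Suppose the information given to the algorithm is the same for all realizations, as it will be below. Averaging then yields a fixed admissible instance on which the algorithm fails with probability at least $3/4$.

**Known curvature.** Split each group $j$ into $D$ equal pieces, which form block $j$. Permuting equal pieces changes nothing, so the algorithm may be told all curvatures. Use $\lambda_0=\lambda_1=L_j$, $\bar\sigma=\sigma_j$, $W=1$ and $\alpha_j=(L_j\sigma_j^q/K_q)^{1/(q+1)}$. Each block bound equals
$$c_p\frac{\alpha_j\Delta L_j\sigma_j^q}{(\alpha_j\varepsilon)^{q+2}}=c_p\frac{\Delta K_q}{\varepsilon^{q+2}} .$$

**Unknown curvature.** Order the groups so that $L_j/\sigma_j$ is nonincreasing. Let $j_0$ be the first index with $\sum_{j\le j_0}L_j\ge A/2$. Then $\sum_{j\ge j_0}L_j>\sum_{j<j_0}L_j$.

Put $\kappa_j=(L_j\sigma_j^{2q})^{1/(2q+1)}$. The ratio $\kappa_j/L_j=(\sigma_j/L_j)^{2q/(2q+1)}$ is nondecreasing in $j$. Hence
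$$\kappa:=\sum_{j\ge j_0}\kappa_j\ge\frac12\sum_j\kappa_j=\frac12K_{2q}^{1/(2q+1)} .$$
Set $\alpha_j=\kappa_j/\kappa$ for $j\ge j_0$.

Take the $\upsilon$-refinement. For each $j\ge j_0$, form block $j$ from

- $\lceil\sigma_j/(3\upsilon)\rceil$ full pieces of group $j$, and
- a further $\lceil\alpha_j\sigma_i/(3\upsilon)\rceil$ full pieces of each group $i\le j_0$.

Group $i$ supplies at most $2\sigma_i/(3\upsilon)+k+1$ pieces in total. For small $\upsilon$ there are enough pieces, and all blocks are as large as Lemma 6 requires.

Block $j$ has $D_j\ge\sigma_j/(3\upsilon)$ coordinates. Each has noise level $\upsilon\ge\sigma_j/(3D_j)$. By the ordering, each has curvature at least $\upsilon L_j/\sigma_j\ge L_j/(3D_j)$. Their total curvature is at least $L_j/3+\alpha_jA/6$. So Lemma 6 applies with
$$\lambda_0=\frac{L_j}3,\qquad \lambda_1=\frac{L_j}3+\frac{\alpha_jA}6,\qquad \bar\sigma=\frac{\sigma_j}3,\qquad W=\frac{L_1/\sigma_1}{L_k/\sigma_k}.$$
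These parameters do not depend on $\upsilon$. Permutations within blocks change neither the noise vector nor the sorted curvatures, so a blind algorithm receives the same information in every realization.

Up to a factor depending on $p$, each block bound is at least
$$\frac{\alpha_j\Delta\sqrt{L_j\alpha_jA}\;\sigma_j^q}{(\alpha_j\varepsilon)^{q+2}}=\frac{\Delta\sqrt A}{\varepsilon^{q+2}}\Big(\frac{\kappa_j}{\alpha_j}\Big)^{q+\frac12}=\frac{\Delta\sqrt A\,\kappa^{q+\frac12}}{\varepsilon^{q+2}}\gtrsim_p\frac{\Delta\sqrt{K_0K_{2q}}}{\varepsilon^{q+2}} .$$
This proves Theorem 1. ∎

### A.3 Proofs of Auxiliary Lemmas

#### A.3.1 Proof of Lemma 1

Let $Y_t=\sum_{s\le t}\|a_s\|^2$. Rounds with $Y_t=0$ contribute nothing. In the other rounds, nonexpansiveness of the projection gives
$$\langle a_t,u-w_t\rangle\le\frac{\sqrt{Y_t}}2\big(\|w_t-u\|^2-\|w_{t+1}-u\|^2\big)+\frac{\|a_t\|^2}{2\sqrt{Y_t}} .$$
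Since $Y_t$ is nondecreasing and $\|w_t-u\|\le2$, the first terms sum to at most $2\sqrt{Y_n}$. The second term is at most $\sqrt{Y_t}-\sqrt{Y_{t-1}}$, and these sum to $\sqrt{Y_n}$. ∎

#### A.3.2 Proof of Lemma 2

Let $x\in\Omega$ and $s\in\mathbb R^d$. Put $Q(u)=f(x)+u\langle\nabla f(x),s\rangle+\frac12u^2\|s\|_L^2$, and suppose that $\max_{[0,1]}Q<f^\star+3\Delta$. We claim that $[x,x+s]\subset\Omega$ and $f(x+s)\le Q(1)$.

Indeed, as long as the segment stays in $\Omega$, Assumption 2 gives $f(x+us)\le Q(u)$. A first exit point from the open set $\Omega$ would therefore lie in the closed set $\{f\le\max_{[0,1]}Q\}$. That set is contained in $\Omega$, a contradiction.

Taking $s=-\mathrm{diag}(L)^{-1}\nabla f(x)$ shows that $\|\nabla f(x)\|_*^2\le2(f(x)-f^\star)\le6\Delta$ on $\Omega$.

For $t\le\tau$, take $x=x_{t-1}$ and $s=-hv_t$. Here $f(x)\le f^\star+2\Delta$, so $\|\nabla f(x)\|_*\le2\sqrt\Delta$. Also $\|s\|_L\le h\sqrt A\le\sqrt\Delta/4$, because $\|v_t\|_\infty\le1$. Thus $Q\le f^\star+2\Delta+\Delta/2+\Delta/32$, and $[x_{t-1},x_t]\subset\Omega$. The three gradient bounds follow. Expanding around $x_t$ gives $f(x_{t-1})\ge f(x_t)+h\langle\gamma_t,v_t\rangle-Ah^2/2$, which is the last claim. ∎

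#### A.3.3 Proof of Lemma 3

Write $\tilde g_t=\gamma_t+\zeta_t$. All sums over time run over $1\le t\le\tau$.

**Step 1: a pathwise inequality.** Fix a coordinate and drop its index. Split $\{1,\dots,\tau\}$ into consecutive windows $I$ of length $n$, the last of which may be shorter. For a scalar sequence $z$, let $\|z\|_I=(\sum_{t\in I}z_t^2)^{1/2}$, and let $\|z\|_{[\tau]}$ be the same norm over all times.

Apply Lemma 1 to the simplex learner, with the vertex $j=\log_2n$ as comparator. Then apply it to learner $j$ on each window. This gives
$$\sum_t\tilde g_tv_t\ge\sum_I\Big(\Big|\sum_{t\in I}\tilde g_t\Big|-3\|\tilde g\|_I\Big)-3\sqrt J\,\|\tilde g\|_{[\tau]} .$$

Let $\theta_t\in[-1,1]$ be the iterates of an auxiliary copy of learner $j$ that receives $\zeta_t$ in place of $\tilde g_t$. Then $\theta_t$ is predictable, and Lemma 1 gives $|\sum_{t\in I}\zeta_t|\le\sum_{t\in I}\theta_t\zeta_t+3\|\zeta\|_I$. By the triangle inequality,
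$$\begin{aligned}\sum_t\gamma_tv_t\ \ge\ &\sum_I\Big(\Big|\sum_{t\in I}\gamma_t\Big|-3\|\gamma\|_I\Big)-3\sqrt J\,\|\gamma\|_{[\tau]}\\ &-\sum_t(v_t+\theta_t)\zeta_t-6\sum_I\|\zeta\|_I-3\sqrt J\,\|\zeta\|_{[\tau]} .\end{aligned} \tag{A.10}$$

**Step 2: the gradient terms.** Let $\bar\gamma$ be the mean of $\gamma_t$ on $I$, and let $V_I$ be its total variation on $I$. Then $|\gamma_t|\le|\bar\gamma|+V_I$ on $I$. If $|I|\ge36$, then $3\|\gamma\|_I\le\frac{|I|}2(|\bar\gamma|+V_I)$, so
$$\Big|\sum_{t\in I}\gamma_t\Big|-3\|\gamma\|_I\ge\frac{|I|}2\big(|\bar\gamma|-V_I\big)\ge\frac12\sum_{t\in I}|\gamma_t|-nV_I .$$

If $|I|\le35$, the left side is at least $\frac12\sum_I|\gamma_t|-\frac72\sum_I|\gamma_t|$. Such a window lies within the last 35 times. Over all coordinates, these short windows lose at most $123G\le7\sqrt J\,G\sqrt T$, since $T\ge64$ and $J\ge6$.

By Cauchy–Schwarz and Lemma 2,
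$$\sum_in_i|\gamma_{t,i}-\gamma_{t-1,i}|\le h\Big(A\sum_iL_in_i^2\Big)^{1/2},\qquad \sum_i\|\gamma_{\cdot,i}\|_{[\tau]}\le\Big(A\sum_t\|\gamma_t\|_*^2\Big)^{1/2}\le G\sqrt T .$$
Summed over coordinates, the first line on the right of (A.10) is therefore at least
$$\frac12\sum_t\|\gamma_t\|_1-Th\Big(A\sum_iL_in_i^2\Big)^{1/2}-10\sqrt J\,G\sqrt T . \tag{A.11}$$

**Step 3: the clipped noise.** Minkowski's inequality gives $\mathbb E_{t-1}\|\xi_t\|_1^p\le R^p$. Let $\beta=2R^pC^{1-p}$ and $\iota_t=\mathbf 1\{\|\xi_t\|_1>C/2\}$. Then $\mathbb E_{t-1}[\|\xi_t\|_1\iota_t]\le\beta$.

For $t\le\tau$ we have $\|\gamma_t\|_1\le C/2$. Hence
$$\|\zeta_t-\xi_t\|_1=(\|g_t\|_1-C)_+\le\|\xi_t\|_1\iota_t,\qquad \|\zeta_t\|_1\le2\min\{C,\|\xi_t\|_1\}.$$
In particular $\zeta_t=\xi_t$ when $\iota_t=0$, and
$$\|\mathbb E_{t-1}\zeta_t\|_1\le\beta,\qquad \mathbb E_{t-1}[\|\zeta_t\|_1\iota_t]\le2\beta,\qquad \mathbb E_{t-1}\|\zeta_t\|_1^2\le2C\beta . \tag{A.12}$$

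**Step 4: concentration.** Let $X_t$ be adapted with $|X_t|\le b$. The event $\{t\le\tau\}$ is predictable, and $e^x\le1+x+x^2$ for $|x|\le1$. Markov's inequality for the resulting exponential supermartingale gives, with probability at least $1-\delta/3$,
$$\sum_tX_t\le\sum_t\Big(\mathbb E_{t-1}X_t+\frac1b\mathbb E_{t-1}X_t^2\Big)+b\Lambda . \tag{A.13}$$
If $X_t\ge0$, the right side is at most $2\sum_t\mathbb E_{t-1}X_t+b\Lambda$. We use this three times.

*First*, take $X_t=\langle v_t+\theta_t,\zeta_t\rangle$ and $b=4C$. By (A.12),
$$\sum_t\langle v_t+\theta_t,\zeta_t\rangle\le4T\beta+4C\Lambda . \tag{A.14}$$

*Second*, put $a_i=\sigma_in_i^{1/p}$, $\mathcal N=\sum_i\sigma_in_i^{-1/q}$ and $H_i(z)=\min\{|z|,z^2/a_i\}\le|z|^pa_i^{1-p}$. For $u\ge a_i$ we have $\sqrt{u^2+z^2}-u\le H_i(z)$. Iterating from $u=a_i$ gives
$$\|\zeta_{\cdot,i}\|_I\le a_i+\sum_{t\in I}H_i(\zeta_{t,i}).$$
Coordinate $i$ has at most $2T/n_i$ windows, so the terms $a_i$ sum to at most $2T\mathcal N$. The variable $X_t=\sum_iH_i(\zeta_{t,i})$ lies in $[0,2C]$. Splitting on the value of $\iota_t$ gives $\mathbb E_{t-1}X_t\le\mathcal N+2\beta$. Hence
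$$\sum_i\sum_I\|\zeta_{\cdot,i}\|_I\le4T\mathcal N+4T\beta+2C\Lambda . \tag{A.15}$$

*Third*, the same argument with every $n_i$ replaced by $T$ gives
$$\sum_i\|\zeta_{\cdot,i}\|_{[\tau]}\le4RT^{1/p}+4T\beta+2C\Lambda . \tag{A.16}$$

**Step 5: summation.** With probability at least $1-\delta$, all of (A.14)–(A.16) hold. Since $\sqrt J\ge2$, the second line of (A.10), summed over coordinates, is then at least
$$-24T\mathcal N-\sqrt J\,\big(12RT^{1/p}+26T\beta+14C\Lambda\big).$$
Lemma 2 gives $f(x_\tau)-f(x_0)\le-h\sum_t\langle\gamma_t,v_t\rangle+TAh^2/2$. Combine this with (A.11) and the last display, and use $A\le(A\sum_iL_in_i^2)^{1/2}$. This yields (2). ∎

### A.4 Proof of Theorem 2

For large $C_p$, the last term of (4) ensures that $h\le\frac14\sqrt{\Delta/A}$ and $C\ge2G$.

**Step 1: the windows.** Put $\kappa_i=(L_i\sigma_i^{2q})^{1/(2q+1)}$ and
$$\varepsilon_i=\frac{\varepsilon}{1152}\Big(\frac{\kappa_i}{\sum_j\kappa_j}+\frac{\sigma_i}R\Big).$$
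Let $n_i$ be the least power of two that is at least $\max\{64,(\sigma_i/\varepsilon_i)^q\}$. By the third term of (4),
$$n_i\le\max\{64,\,2(1152R/\varepsilon)^q\}\le T .$$
Since $L_i\sigma_i^{2q}/\kappa_i^{2q}=\kappa_i$, we also have
$$\sum_i\sigma_in_i^{-1/q}\le\frac{\varepsilon}{576},\qquad \sum_iL_in_i^2\le64^2A+4\Big(\frac{1152}{\varepsilon}\Big)^{2q}K_{2q}.$$

**Step 2: the error.** We check that each of the six terms of (2) is at most $\varepsilon/24$ when $C_p$ is large.

1. The staleness is at most $\frac{8\Delta}{\varepsilon T}\big(64A+2(1152/\varepsilon)^q\sqrt{K_0K_{2q}}\big)$. The first two terms of (4) control it.
2. The averaged noise is at most $24\varepsilon/576=\varepsilon/24$.
3. The term $10G\sqrt{J/T}$ is controlled by the second term of (4).
4. The term $12\sqrt J\,RT^{-1/q}$ is controlled by the third term of (4).
5. The term $52\sqrt J\,R^pC^{1-p}$ equals $52\varepsilon\big[400\Lambda(R\sqrt J/\varepsilon)^q/T\big]^{p-1}$. The third term of (4) controls it.
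6. The term $14\sqrt J\,C\Lambda/T$ equals $14\varepsilon/400<\varepsilon/24$.

**Step 3: conclusion.** We have shown that $\mathcal E\le\varepsilon/4$, so $hT\mathcal E\le\Delta$. By Lemma 3, with probability at least $1-\delta$,
$$f(x_\tau)-f^\star+\frac h2\sum_{t\le\tau}\|\gamma_t\|_1\le2\Delta .$$
In particular $f(x_\tau)\le f^\star+2\Delta$. So $\tau=T$, and all iterates stay in this sublevel set. Dividing by $hT/2$ gives $\frac1T\sum_{t\le T}\|\gamma_t\|_1\le4\Delta/(hT)=\varepsilon$. ∎

### A.5 Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** Fix a step and a coordinate $i$, and condition on the past. By symmetry we may assume $\gamma=\partial_if(x_t)\ge0$. Put $\gamma'=\min\{\gamma,n_i\varepsilon_i\}$, and note that $\sigma_i^p(n_i\varepsilon_i)^{1-p}=\varepsilon_i$.

Truncation is monotone, so $\hat g\ge\gamma'+\xi-|\xi|\,\mathbf 1\{|\xi|>n_i\varepsilon_i\}$. Also $|\hat g|\le2\gamma'+\min\{|\xi|,2n_i\varepsilon_i\}$. Hence
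$$\mathbb E\hat g\ge\gamma'-\varepsilon_i,\qquad \mathbb E\hat g^2\le8\gamma\gamma'+4n_i\varepsilon_i^2 .$$

The stepsize is $\eta_i=\rho/\varepsilon_i=1/(L_in_i)$. Since $n_i\ge8$, the contribution of coordinate $i$ to the expected decrease in the descent inequality is
$$\eta_i\gamma\,\mathbb E\hat g-\frac{L_i\eta_i^2}2\mathbb E\hat g^2\ \ge\ \eta_i\Big(\frac{\gamma\gamma'}2-\gamma\varepsilon_i-2\varepsilon_i^2\Big)\ \ge\ \rho\,(\gamma-4\varepsilon_i).$$
For the last inequality, use $\gamma'\ge4\varepsilon_i$ when $\gamma\ge4\varepsilon_i$. Otherwise $\gamma'=\gamma$, and it reduces to $(\gamma-2\varepsilon_i)^2\ge0$.

Summing over coordinates and time, and using $\sum_i\varepsilon_i=\varepsilon/16$, gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_1\le\frac{\Delta}{\rho T}+\frac\varepsilon4\le\frac\varepsilon2 . \qquad∎$$

**Proof of Corollary 1.** The lower bounds are Theorem 1.

For $T_{\rm blind}$, apply Theorem 2 with $\delta=1/2$. Condition (4) is invariant under refinement. When $T$ is of order $\varepsilon^{-(q+2)}$, its last three terms are $o(\varepsilon^{-(q+2)})$.

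For $T_{\rm known}$, apply Proposition 2 and Markov's inequality. Each piece of a refinement has the same $n_i$ as its group. So the condition $n_i\ge8$ holds for all refinements once $\varepsilon$ is small. ∎
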